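# Short proofs for zero-half and chain facets of the opportunistic replacement polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Önnheim's theorem on zero-half Chvátal-Gomory facets of the replacement polytope. The theorem concerns an odd number k of components with lives at least two, joined by k edges, and assumes a crossing condition and the conditions of the Killing Lemma. We show that the crossing condition forces the graph to be a triangle, after which the facet property follows by combining parts of two schedules. For triangles we also obtain an explicit necessary and sufficient condition. A separate short argument covers the combinatorial facets given by chains of packed components.

## Introduction

When a system is stopped to replace one part, it may pay to replace others as well. Dickman, Epstein and Wilamowsky [DEW91] modelled this choice as an integer program. Önnheim [Önn10] derived two classes of facets of its polytope, one combinatorial and one from the zero-half cuts of Caprara and Fischetti [CF96]. Almgren et al. [AAP+12] later published a class of zero-half facets for the same model. I have seen only the abstract of that article, so the comparisons below are with [Önn10].

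Our main purpose is to prove the zero-half theorem, Proposition 23 of [Önn10], under its original hypotheses. The original proof builds a point from a matching for each node, and then propagates equalities between coefficients through the graph. It asserts without argument that each such point violates only one life constraint, which the graph condition does not guarantee (Example 2).

The proof given here needs neither these points nor the propagation. Comparing the times of four consecutive edges shows that the hypotheses admit only triangles. For a triangle, the hypotheses themselves supply the replacement plans that are needed. I have not found either observation elsewhere.

Section 1 fixes notation, and Section 2 begins with the only lemma that we use. Section 2.1 proves Propositions 17 and 21 of [Önn10] together. The main theorem is in Section 2.2, which can be read independently of Section 2.1. Examples 1 and 3 show that two extensions sketched in [Önn10] fail in general.

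## 1 Basic replacement model

Let $\mathcal N$ be a finite set of components and $\mathcal T=\{1,\dots,T\}$ the planning period. Intervals are sets of integers. Component $i$ has a life $T_i$, and as in [Önn10] we assume throughout that $T_i\ge2$. An *$i$-window* is an interval of $T_i$ times in $\mathcal T$. The set $S$ of *schedules* consists of the binary vectors $(x,z)$ such that

$$\sum_{t\in W}x_{it}\ge1\quad\text{for every $i$-window }W,\qquad x_{it}\le z_t\quad(i\in\mathcal N,\ t\in\mathcal T).$$

The *replacement polytope* is $\operatorname{conv}S$.

Call a set of times a *plan for $i$* if it meets every $i$-window. A schedule amounts to a plan $X_i=\{t\mid x_{it}=1\}$ for each component, together with a set $Z=\{t\mid z_t=1\}$ containing all the plans. When we specify only the plans, $Z$ is their union. Thus plans taken from different schedules may be combined freely. Also,

$$\{u\}\cup(\mathcal T\setminus W)\text{ is a plan for $i$ whenever $W$ is an $i$-window and }u\in W,\tag{1.1}$$

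since every other $i$-window has a time outside $W$.

The all-ones vector remains in $S$ if we set one $x_{it}$ to zero, or all variables of one time to zero. Hence $\operatorname{conv}S$ is full-dimensional. We may therefore use the standard facet test [NW88, Chapter I.4]: a nonzero valid inequality defines a facet if and only if every linear equation that holds on its face is a multiple of the inequality, written as an equation.

## 2 The facial structure of the replacement polytope

Each inequality below says that the sum of certain variables, called *counted*, is at least some $\rho>0$. A schedule is *tight* if the sum equals $\rho$. The conditions of the Killing Lemma [Önn10, Lemma 15] are the following.

**(K)** For each uncounted $z_s$, some tight schedule has $z_s=0$. For each uncounted $x_{is}$, some tight schedule has $z_s=1$ and $x_{is}=0$.

It makes no difference whether we ask for tight schedules or for points of the face, since the latter are convex combinations of the former. Note also that a tight schedule with an uncounted $z_s=0$ settles all the conditions at time $s$, because $z_s$ can be raised to 1.

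An assignment of real weights to the counted variables is *balanced* if all tight schedules have the same total weight. The following lemma combines the Killing Lemma with the facet test.

**Lemma 1.** *Consider a valid inequality of the above form that has a tight schedule. If (K) holds and every balanced assignment is constant, then the inequality defines a facet. Conversely, if it defines a facet, then (K) holds.*

*Proof.* Take an equation satisfied by all tight schedules. By (K), each uncounted variable can be raised from 0 to 1 in some tight schedule, so its coefficient is zero. The remaining coefficients are balanced, hence equal, and the facet test applies.

If (K) fails, the face satisfies $z_s=1$ with $z_s$ uncounted, or $z_s-x_{is}=0$. Neither equation is a multiple of the given one. □

### 2.1 Combinatorial facets

#### 2.1.1 Chains of packed components

Fix a component $p$, a $p$-window $W$, and times $g_0<\dots<g_R$ in $W$, where $R\ge1$. Suppose that $g_j-g_{j-1}=T_{q_j}$ for components $q_1,\dots,q_R\ne p$, which need not be distinct. We call $[g_{j-1},g_j]$ a *cell* of $q_j$.

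Let $\Gamma=\{g_0,\dots,g_R\}$. Let $J\subseteq\Gamma$ contain $g_0$, $g_R$ and every $g_j$ with $q_j\neq q_{j+1}$. Write $y_t=z_t$ for $t\in J$, and $y_t=x_{q_jt}$ for $t\in[g_{j-1},g_j]\setminus J$. Consider

$$\sum_{t=g_0}^{g_R}y_t+\sum_{t\in W\setminus J}x_{pt}\ \ge\ R+1.\tag{2.1}$$

For $R=1$ this is the inequality of [Önn10, Proposition 17]. The case $J=\{g_0,g_R\}$ is the simple extension in Section 3.1.2 there, and the general case is Proposition 21 there. The sets $A_t$ below express the pictorial jumping procedure of that work in one formula.

**Proposition 2.** *The inequality (2.1) defines a facet of $\operatorname{conv}S$.*

*Proof.* *Validity.* The half-open cells $[g_{j-1},g_j)$ and $(g_{j-1},g_j]$ are $q_j$-windows, so each contains a time with $y_t=1$. Let $p$ be replaced at $u\in W$. If $u\notin J$, count $x_{pu}$ and $R$ disjoint half-open cells. If $u\in J$, count $y_u$ and the $R$ half-open cells that partition $[g_0,g_R]\setminus\{u\}$.

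*Tight schedules.* For $i\ne p$, let $C_i$ be the union of the cells of $i$, possibly empty. Given $A\subseteq[g_0,g_R]$ and $u\in W$, define $P(A,u)$ by

$$X_p=\{u\}\cup(\mathcal T\setminus W),\qquad X_i=(A\cap C_i)\cup\big(\mathcal T\setminus(C_i\cup\Gamma)\big)\quad(i\ne p).$$

Its counted variables equal to 1 are the $y_t$ with $t\in A$, together with $z_u$ if $u\in J$ and $x_{pu}$ otherwise. We use

$$B=\{g_j+1\mid 0\le j<R\},\qquad A_t=\{g\in\Gamma\mid g<t\}\cup\{t\}\cup\{b\in B\mid b>t\}\quad(g_0<t\le g_R).$$

Here $|B|=R$, $|A_t|=R+1$, $g_0\in A_t$ and $A_{g_R}=\Gamma$.

Since $\Gamma$ has no two consecutive times, an $i$-window contained in $C_i\cup\Gamma$ lies in a run of consecutive cells of $i$. It therefore meets both $\Gamma$ and $B$. It also meets $A_t$, whether it contains $t$, lies before $t$ or lies after $t$. With (1.1), this shows that the following are tight schedules: $P(B,u)$ for $u\in W$, all $P(A_t,g_0)$, and $P(\Gamma,u)$ for $u\in J$.

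*Weights.* Take a balanced assignment. Varying $u$ in $P(B,u)$ shows that the counted $z_u$ and $x_{pu}$ all have the same weight. As $t$ varies in $(g_{j-1},g_j]$, only the element $t$ of $A_t$ changes, so the weight of $y_t$ is constant there. By reversal of time it is also constant on $[g_{j-1},g_j)$. These intervals overlap, so every $y_t$ has the weight of $y_{g_0}=z_{g_0}$.

*Condition (K).* For $s\in J$, use $P(B,s)$ for the variables $x_{is}$ with $i\ne p$, and use $P(\Gamma,u)$ with $u\in J\setminus\{s\}$ for $x_{ps}$. For $s\in\Gamma\setminus J$, the schedule $P(B,g_0)$ has $z_s=0$. For $s\notin\Gamma$, take

$$X_p=\big(J\cup(\mathcal T\setminus W)\big)\setminus\{s\},\qquad X_i=\big(\Gamma\cup(\mathcal T\setminus C_i)\big)\setminus\{s\}\quad(i\neq p).$$

These are plans: a $p$-window missing $J$ has at least two times outside $W$, and an $i$-window missing $\Gamma$ has all its times outside $C_i$. The schedule is tight and has $z_s=0$. Lemma 1 now applies. □

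#### 2.1.2 Layered inequalities

Proposition 20 of [Önn10], whose proof is only outlined there, states that embedding such a facet into a further component gives a facet whenever (K) holds. This needs an additional hypothesis.

***Example* 1.** Let $T=6$ and $(T_1,\dots,T_4)=(2,3,5,6)$. Take (2.1) with $p=3$, $q_1=2$, $W=[1,5]$ and $\Gamma=\{2,5\}$. Embedding it into component 4 by [Önn10, (3.8)] gives

$$z_1+z_2+z_5+z_6+\sum_{t=3}^4(x_{2t}+x_{3t})+\sum_{t=2}^5x_{4t}\ge3.$$

Condition (K) is verified by the following tight schedules and their time reversals.

| $X_1$ | $X_2$ | $X_3$ | $X_4$ |
|---|---|---|---|
| 2, 4, 5 | 2, 5 | 2 | 1 |
| 1, 3, 5 | 2, 5 | 2 | 1 |
| 2, 4, 6 | 3, 6 | 2 | 6 |
| 1, 3, 4, 6 | 1, 3, 6 | 1, 6 | 6 |

Component 1 forces $z_1+z_2\ge1$ and $z_5+z_6\ge1$. A tight schedule with $x_{33}=1$ thus uses one variable from each pair and no further counted variable. Component 2 then forces $z_2=z_5=1$, and component 4 is never replaced, which is impossible. Hence $x_{33}=0$ on the face, and it is not a facet.

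### 2.2 Chvátal-Gomory facets

#### 2.2.1 The basic construction

We use the setting of [Önn10, Section 3.2.1]. Let $\mathcal N=\{1,\dots,k\}$ with $k\ge3$ odd, and choose an $i$-window $W_i$ for each $i$. Let $G$ be a graph on $\mathcal N$ with exactly $k$ edges, where parallel edges are allowed. Each edge $e=ij$ carries a time $t_e\in W_i\cap W_j$, and these times are distinct. With $E_i$ denoting the set of times of the edges at $i$, the zero-half inequality is

$$\sum_{e}z_{t_e}+\sum_{i=1}^k\ \sum_{t\in W_i\setminus E_i}x_{it}\ \ge\ \frac{k+1}2.\tag{2.2}$$

Say that a counted $x_{it}$ *covers* $i$, and that $z_{t_e}$ covers the two ends of $e$. Each component is replaced in its window, so it is covered by a counted variable equal to 1. As $k$ is odd, (2.2) is valid.

An edge $e$ *crosses* $i$ if $t_e$ is at distance at most 1 from $W_i$. The graph condition of [Önn10] reads as follows.

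**(C)** For every $i$, the graph $G-i$ has a perfect matching that contains all edges of $G-i$ crossing $i$.

**Theorem 3** ([Önn10, Proposition 23])**.** *In this setting, if (C) and (K) hold, then (2.2) defines a facet of $\operatorname{conv}S$.*

*Proof.* *Step 1: (C) forces $G$ to be a triangle.* Every node has at least two neighbours. Otherwise it would be isolated after deleting some other node, contrary to (C). Since there are $k$ edges, $G$ is a disjoint union of cycles, each of length at least three.

Suppose that some cycle is longer, and let $a,b,c,d$ be the times of any four consecutive edges on it. Delete the node $v$ shared by the first two edges. A perfect matching must then use the third edge, and hence not the fourth. By (C) we have $d\notin W_v$, so $d$ is not between $a$ and $b$. Symmetrically, $a$ is not between $c$ and $d$. Therefore

$$a<c\iff a<d\iff b<d.$$

If $u_j$ are the edge times in cyclic order, the nonzero differences $u_{j+2}-u_j$ thus all have the same sign. This is impossible, since their sum is zero. So every cycle is a triangle. There is only one, since a triangle not containing $i$ would prevent a perfect matching of $G-i$.

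*Step 2: the triangle.* Let $\tau_i$ be the time of the edge opposite $i$, and let $\{i,j,m\}=\{1,2,3\}$. Then $E_i=\{\tau_j,\tau_m\}$, so $x_{i\tau_j}$ is uncounted. By (K), some tight schedule has $z_{\tau_j}=1$ and $x_{i\tau_j}=0$. Exactly one other counted variable equals 1. It must cover both $i$ and $j$, so it is $z_{\tau_m}$. The plan $Y_{im}$ of component $i$ in this schedule therefore satisfies

$$Y_{im}\cap(W_i\cup\{\tau_i\})=\{\tau_m\}.\tag{2.3}$$

Take a balanced assignment, with total weight $\gamma$ on tight schedules. We have just seen that any two counted $z$-variables have total weight $\gamma$, so each has weight $\gamma/2$. For a counted $x_{mt}$, combine the plans

$$X_i=Y_{im},\qquad X_j=Y_{jm},\qquad X_m=\{t\}\cup(\mathcal T\setminus W_m),\tag{2.4}$$

the last of which comes from (1.1). None of them contains $\tau_i$ or $\tau_j$, and the only counted variables equal to 1 are $z_{\tau_m}$ and $x_{mt}$. Thus $x_{mt}$ also has weight $\gamma/2$, and Lemma 1 applies. □

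#### 2.2.2 Extensions

The theorem is now proved. Since every triangle satisfies (C), Step 1 identifies exactly which graphs it concerns. For these, (K) can be replaced by an inspection of the windows.

**Proposition 4.** *In the above setting, let $G$ be a triangle. Then (2.2) defines a facet if and only if there are no $i$ and $u\in E_i$ for which $(W_i\setminus\{u\})\cup\{\tau_i\}$ is an $i$-window.*

*Proof.* A facet satisfies (K) by Lemma 1. The plans in (2.3) then miss the sets in question, which therefore are not windows.

Conversely, suppose that none of these sets is a window. By Theorem 3 it suffices to verify (K). The set $Y_{im}=\{\tau_m\}\cup\big(\mathcal T\setminus(W_i\cup\{\tau_i\})\big)$ is a plan for $i$, since its complement has at most $T_i$ elements and is not a window. Given $i$ and an edge time $s$, choose $m\ne i$ with $\tau_m\ne s$. Then (2.4) with $t=s$ is tight and has $z_s=1$ and $x_{is}=0$.

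Now let $a<b<c$ be the edge times, and let $s$ be any other time. By reversal of time, assume that $s>b$. Put

$$X_i=\{\max E_i\}\cup\big(\mathcal T\setminus(W_i\cup\{a,s\})\big).$$

Suppose that an $i$-window $I$ misses $X_i$. Then $I\setminus W_i$ is a nonempty interval within $\{a,s\}$, hence a single time. So $I$ is $W_i$ shifted by one step, losing $\max E_i$. The shift must be to the left, and the time gained precedes $\min E_i\le b$. That time is therefore $a=\tau_i$, contrary to our assumption. Hence the $X_i$ are plans, and they form a tight schedule with $z_s=0$. □

In particular, a triangle gives a facet whenever all three edge times lie in all three windows.

***Example* 2.** Examples 2 and 4 of [Önn10] use $T=5$, the windows $[1,3]$, $[1,4]$, $[1,5]$, and the times $t_{12}=1$, $t_{13}=2$, $t_{23}=4$. Here $(W_1\setminus\{1\})\cup\{\tau_1\}=[2,4]$ is a 1-window. Contrary to what is stated there, (K) fails and the inequality is not a facet. Although (C) holds, the point built for node 3 in the original proof leaves component 1 unreplaced throughout $[2,4]$.

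Section 3.2.2 of [Önn10] suggests requiring only that the edge times be distinct. If this is read as allowing more than $k$ edges, the conclusion of Theorem 3 can fail.

***Example* 3.** Let $T=10$ and $k=5$. Take

$$W_1=[1,2],\quad W_2=[1,4],\quad W_3=[1,10],\quad W_4=W_5=[7,10],$$

and six edges with $(t_{12},t_{13},t_{23},t_{34},t_{35},t_{45})=(1,2,4,7,9,10)$. For $m=1,\dots,5$, condition (C) holds with the matchings $\{23,45\}$, $\{13,45\}$, $\{12,45\}$, $\{12,35\}$ and $\{12,34\}$, respectively.

To check (K), first let $Z$ consist of all even times, or of all odd times, and set $x_{it}=z_t$ for every uncounted $x_{it}$ and $x_{it}=0$ otherwise. Both schedules are tight, which settles the times without an edge. For an uncounted $x_{jt_e}$, choose an end $m\ne j$ of $e$, with $m\ne5$ if $j=1$. Put $u_m=t_e$. For $i\ne m$, let $u_i$ be the time of the edge at $i$ in the matching of $G-m$. The plans

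$$\{u_1,3,5,6,8,u_5\},\quad\{u_2,5,8\},\quad\{u_3\},\quad\{3,6,u_4\},\quad\{3,6,u_5\}$$

form a tight schedule with $z_{t_e}=1$ and $x_{jt_e}=0$.

However, component 1 forces $z_9+z_{10}\ge1$, and each of these variables covers only one of the nodes $1,\dots,4$. A tight schedule with $x_{5,8}=1$ would have to cover the other three with a single variable. Hence $x_{5,8}=0$ on the face, and it is not a facet.

## 3 Final Remarks

The zero-half theorem holds as stated, and its proof is short because its graph condition admits only triangles. This does not exclude facets from longer odd cycles, but they would require a different hypothesis. We have not treated the informal suggestions of [Önn10] on several windows per component, on lifting crossings, or on other replacement models.

## Bibliography

[AAP+12] T. Almgren, N. Andréasson, M. Patriksson, A.-B. Strömberg, A. Wojciechowski and M. Önnheim, *The opportunistic replacement problem: theoretical analyses and numerical tests*, Mathematical Methods of Operations Research (2012), doi:10.1007/s00186-012-0400-y.

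[CF96] A. Caprara and M. Fischetti, *{0, 1/2}-Chvátal-Gomory cuts*, Mathematical Programming, 74 (1996), pp. 221–235.

[DEW91] B. Dickman, S. Epstein and Y. Wilamowsky, *A mixed integer linear programming formulation for multi-component deterministic opportunistic replacement*, Journal of the Operational Research Society of India, 28 (1991), pp. 165–175.

[NW88] G. L. Nemhauser and L. A. Wolsey, *Integer and Combinatorial Optimization*, John Wiley & Sons, 1988.

[Önn10] M. Önnheim, *The facial structure of and efficient solution methods for the opportunistic replacement problem*, Master's thesis, Chalmers University of Technology, 2010.
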